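# On the value of a naming convention

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a sample come from one of $K$ equally likely Gaussian classes in $\mathbb R^d$, $d\ge2$. The covariance is the identity, and the unknown means lie in a sufficiently large ball, at least $\Delta$ apart. Unlabeled samples reveal the means but not their class names. Castelli and Cover showed, for two classes, that labeled samples supply the names with exponentially small error. Suppose that we are also given a *naming convention*, which specifies the correct names as a function of the mixture. We bound what the best convention achieves in the worst case over the means, with a finite but arbitrarily large unlabeled sample.

Without labels, every convention fails to beat guessing if and only if $K$ is a prime power and $d\ge K$. When $Ke^{-\Delta^2/8}\to0$, the best probability of correct classification is asymptotically between $1/(d+1)$ and $1/d$ for fixed $d$ and $K\to\infty$. Under the same separation it is asymptotically between $(s-2)/K$ and $s/K$ for $d\ge K^2$, where $s$ is the smallest digit sum of $K$ in a prime base. With labels, for fixed $d\ge3$, large $K$ and $\Delta^2\ge8\log K$, a convention can raise the error exponent from about $2/K$ to $\log K-O(\log\log K)$, but not above $\log K$. For $d\ge K!$, no convention changes the exponent.

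## 1. Introduction

An identifiable mixture determines its components up to their order. Castelli and Cover (1995) took the two orders of a two-class mixture to be equally likely. They showed that the probability of error is $1/2$ without labeled samples. With infinitely many unlabeled samples, it approaches the Bayes risk exponentially fast in the number of labeled ones. Later work treats finite unlabeled samples (Castelli and Cover, 1996) and $K$ classes, for which order $K\log K$ labels suffice under separation conditions (Dan et al., 2018).

In these results the labels serve to determine the order. The natural way to improve them is therefore to know the order in advance, through a statement such as "class 1 has the larger weight" or "the classes are numbered from left to right". Such knowledge has been used to classify without labels (Balasubramanian et al., 2011). Ordering constraints are, however, known to be unstable (Jasra et al., 2005). Dym et al. (2024) prove that points in $\mathbb R^d$, $d\ge2$, cannot be ordered continuously, and construct continuous random orderings supported on $O(dK)$ permutations.

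These facts leave open how much of the risk the best convention can remove. We give nearly matching bounds on this quantity for Gaussian classes, in the worst case over the means.

The framework is as follows. Let $K,d\ge2$ and $\Delta>0$. A label is uniform on $\{1,\dots,K\}$, and an observation of class $k$ has the density $f_k$ of $N(\mu_k,I_d)$. The parameter $\mu=(\mu_1,\dots,\mu_K)$ belongs to
$$\Theta=\{\mu:\ |\mu_i|\le\rho,\ \ |\mu_i-\mu_{i'}|\ge\Delta\text{ for }i\ne i'\},$$
where $\rho$ is finite and sufficiently large in terms of $K,d,\Delta$. Write $\beta=e^{-\Delta^2/8}$, so that $\int\sqrt{f_if_{i'}}\le\beta$ for $i\ne i'$. The Bayes risk is $R^*(\mu)$.

A rule, possibly randomized, receives $l$ labeled samples, $u$ unlabeled samples and a new observation $X_0$, all independent. It returns a guess $\hat\theta_0$ of the label $\theta_0$.

## 2. Naming conventions in classification rules

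A permutation $\pi\in S_K$ gives the $i$th mean the name $\pi(i)$. The resulting parameter $\pi\mu$ has $(\pi\mu)_{\pi(i)}=\mu_i$. A *convention* is a set $\mathcal N\subset\Theta$ that contains exactly one point of each orbit $\{\pi\mu:\pi\in S_K\}$. The rule knows $\mathcal N$, and the true parameter belongs to it. Define
$$R_{\mathcal N}(l,u)=\inf_{\text{rules}}\ \sup_{\mu\in\mathcal N}\Pr\{\hat\theta_0\ne\theta_0\},\qquad A=\sup_{\mathcal N}\lim_{u\to\infty}\bigl(1-R_{\mathcal N}(0,u)\bigr).$$
Guessing gives $A\ge1/K$.

We first turn the evaluation of $A$ into a question about matrices. For a $K\times K$ row-stochastic matrix $D$, let
$$\varphi(D)=\max_{\pi\in S_K}\sum_iD_{i,\pi(i)}.$$
The sum has average 1 over $\pi$, so $\varphi(D)\ge1$. If equality holds, all the sums are equal. Exchanging two values of $\pi$ then shows that $D_{ik}-D_{i'k}$ does not depend on $k$. Hence
$$\varphi(D)>1\quad\text{unless all rows of }D\text{ are equal}.\tag{1}$$

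A continuous map that commutes with the action of a group $G$ is a *$G$-map*. Permutations act on matrices by permuting rows. An *assignment* is an $S_K$-map from $\Theta$ to the stochastic matrices.

**Lemma 1.** (a) *If every assignment $D$ has $\min_\mu\varphi(D(\mu))\le a$, then $KA\le a$.*

(b) *For every assignment $D$, $KA\ge(1-K\beta)\min_\mu\varphi(D(\mu))$. If no value of $D$ has all its rows equal, then $KA>1$.*

**Proof.** (a) Fix a convention, a finite $u$ and a rule without labels. Let $C(\mu)_{ik}$ be the probability that the rule answers $k$ when $X_0$ has density $f_i$. The law of the data is continuous in total variation, and the mixture does not depend on the order of the means. Thus $C$ is an assignment. Choose $\mu$ with $\varphi(C(\mu))\le a$ and reorder it to lie in $\mathcal N$. The probability of a correct answer there is $\operatorname{tr}C(\mu)/K\le a/K$.

(b) Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and $\Theta$ is compact. A minimum distance fit $\hat\mu\in\Theta$ to the empirical distribution function is therefore uniformly consistent up to order. Use the following rule, which does not depend on the order of $\hat\mu$.

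*Stage 1.* Draw a component $i$ from the posterior distribution of $X_0$ under $\hat\mu$.

*Stage 2.* Answer $k$ with probability $D(\hat\mu)_{ik}$.

As $u\to\infty$, its matrix $C(\mu)$ converges uniformly to $M(\mu)D(\mu)$, where
$$M_{ii'}=\int\frac{f_if_{i'}}{f_1+\dots+f_K}.$$
Let $\mathcal N$ contain a maximizer of $\operatorname{tr}(MD)$ from each orbit. Since $MD$ is an assignment, this gives $KA\ge\min_\mu\varphi(MD)$.

The matrix $M$ is stochastic, with off-diagonal entries at most $\beta$. Hence $MD\ge(1-K\beta)D$ entrywise, which proves the first claim. Also, $M$ is a Gram matrix of linearly independent functions, so it is invertible. Thus $MD$ has all rows equal only if $D$ does. The second claim follows from (1) and compactness. □

We shall use five facts from topology. A *$G$-complex* is a CW complex whose cells are permuted by $G$, each cell being fixed pointwise by its stabilizer. The points of $T$ fixed by a subgroup $H$ form the set $T^H$, and "$(-1)$-connected" means nonempty. Let $F_q$ be the space of $q$-tuples of distinct points of $\mathbb R^d$.

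**(T1)** A $G$-map from a $G$-complex to a $G$-space $T$ exists if $T^H$ is $(n-1)$-connected whenever some $n$-cell has stabilizer $H$. One extends the map over one orbit of cells at a time.

**(T2)** The space $F_q$ is $(d-2)$-connected. It retracts $S_q$-equivariantly onto a finite free $S_q$-complex of dimension $(d-1)(q-1)$ (Blagojević and Ziegler, 2014).

**(T3)** If $q$ is a prime power, every $S_q$-map from $F_q$ to the real $q\times(d-1)$ matrices takes a value with all rows equal (Karasev et al., 2014; Blagojević and Ziegler, 2014).

**(T4)** Let $V=(\mathbb Z/p)^a$, with $p$ prime, act linearly on $\mathbb R^n$ with no nonzero fixed vector. Every $V$-map from an $(n-1)$-connected $V$-space to $\mathbb R^n$ has a zero (Özaydin, 1987; Volovikov, 1996).

**(T5)** For $1\le t\le r$, the space of $t$-tuples of probability vectors on $r$ points with pairwise disjoint supports is $(r-t-1)$-connected (Bárány et al., 1981).

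For $2\le q\le K$, we may retract $F_q$ as in (T2), rescale, and append $K-q$ fixed distant means. Since $\rho$ is large, this gives an $S_q$-map
$$F_q\longrightarrow\Theta.\tag{2}$$
In the other direction, $\Theta\subset F_K$, so (T1) and (T2) give an $S_K$-map
$$\Theta\longrightarrow T\quad\text{for every }(m-1)\text{-connected }S_K\text{-space }T,\qquad m=(d-1)(K-1).\tag{3}$$

## 3. The value of a naming convention

Let $s_p(K)$ be the sum of the digits of $K$ in base $p$. It is the least number of powers of $p$, including 1, that add up to $K$. Put
$$s=s(K)=\min_{p\text{ prime}}s_p(K).$$
Thus $s=1$ exactly for prime powers, while $s(6)=2$, $s(15)=3$ and $s(78)=4$. We begin with the limits that every convention must obey.

**Theorem 1.** *For every prime power $q$ with $2\le q\le K$,*
$$KA\le\lceil K/d\rceil+K-q.$$
*If $d\ge K^2$, then also $KA\le s(K)$.*

**Proof.** By Lemma 1(a), it suffices to bound $\min\varphi(D)$ for an arbitrary assignment $D$.

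Divide the names into $d$ groups, possibly empty, of size at most $\lceil K/d\rceil$. For each of the first $q$ rows of $D$, record its mass on each of the first $d-1$ groups. By (2) and (T3), there is a point where these $q$ rows all give the same masses $b_1,\dots,b_d$ to the groups. A name in group $g$ contributes at most $b_g$ when it is matched to one of these rows. Together they therefore contribute at most $\lceil K/d\rceil\sum_g b_g=\lceil K/d\rceil$. Each other row contributes at most 1.

For the second bound, choose $p$ with $s_p(K)=s$, and divide the rows into $s$ blocks whose sizes are powers of $p$. Let $(\mathbb Z/p)^a$ act by translation on a block of size $p^a$, and let $V\subset S_K$ be the product of these groups.

Subtract from each row of $D$ the average row of its block. With (2), this gives a $V$-map from $F_K$ to a representation of dimension $K(K-s)$ that has no nonzero fixed vector. Since $d\ge K^2$, (T2) and (T4) give a zero. At this point the rows in each block are equal. A matching takes distinct entries of one probability vector from each block, so $\varphi(D)\le s$. □

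We next show that both bounds can nearly be reached.

**Theorem 2.** *For all $K,d\ge2$,*
$$KA\ge(1-K\beta)\max\Bigl\{\frac K{d+1},\ s(K)-2\Bigr\}.$$
*If $K$ is not a prime power, then also $KA\ge\frac43(1-K\beta)$. For every $\Delta>0$,*
$$A=1/K\quad\text{if and only if}\quad K\text{ is a prime power and }d\ge K.\tag{4}$$

The main step is to avoid the obstructions of all the primes at once, in every dimension. For a partition $\lambda$ of $\{1,\dots,K\}$, let $|\lambda|$ be its number of blocks, and let $S_\lambda$ be the group of permutations that preserve each block. The following construction uses the cell-attaching method of Oliver (1975). What we need in addition is the bound on the dimension of each cell.

**Lemma 2.** *There is a contractible $S_K$-complex $Y$ in which every cell has a stabilizer $S_\lambda$ with $|\lambda|\ge s$, and has dimension at most $|\lambda|-s+2$.*

**Proof.** Call $\lambda$ a *$p$-partition* if all its block sizes are powers of the prime $p$. Such a partition has at least $s$ blocks. Call a space *$p$-acyclic* if it has the $\mathbb F_p$-homology of a point.

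Starting from $Y=\emptyset$, we work in rounds $r=s,\dots,K$. Round $r$ adds countably many cells of dimension at most $r-s+2$, with stabilizers $S_\lambda$ such that $|\lambda|=r$. After each round $r<K$ we shall have
$$Y^{S_\kappa}\text{ is }p\text{-acyclic for every prime }p\text{ and every }p\text{-partition }\kappa\text{ with }|\kappa|\le r.\tag{5}$$
A cell with stabilizer $S_\lambda$ is fixed by $S_\kappa$ only if $\kappa$ refines $\lambda$. Hence later rounds preserve (5), and different orbits of partitions in one round can be treated separately.

In round $r<K$, take a representative $\lambda$ of each orbit of partitions with $r$ blocks that are $p$-partitions for some $p$. This prime is unique, since some block is not a singleton. In round $K$, let $\lambda$ consist of singletons and let $p$ be any prime.

Let $W$ be the normalizer of $S_\lambda$ modulo $S_\lambda$. It is the group of size-preserving permutations of the blocks, and it acts on $Z=Y^{S_\lambda}$. Attaching a free $W$-orbit of cells to $Z$ amounts to attaching an orbit of type $S_K/S_\lambda$ to $Y$.

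Put $n=r-s+1\ge1$. The earlier rounds give $\dim Z\le n$. Attach free $W$-orbits of cells of dimension at most $n$ until $Z$ is $(n-1)$-connected. We claim that
$$H=H_n(Z;\mathbb F_p)\ \text{ is a projective }\mathbb F_p[W]\text{-module}.\tag{6}$$

Let $Q\ne1$ be a $p$-subgroup of $W$, and form $\kappa$ by merging the blocks of $\lambda$ in each $Q$-orbit. Then $\kappa$ is a $p$-partition with fewer than $r$ blocks. Every stabilizer in $Y$ is the group of some partition, and such a group contains the preimage of $Q$ exactly when it contains $S_\kappa$. Thus $Z^Q=Y^{S_\kappa}$, which is $p$-acyclic by (5).

It suffices to prove projectivity over a Sylow $p$-subgroup $P$ of $W$, and we may assume $P\ne1$. The sets $Z^Q$, for $1\ne Q\le P$, form a finite family closed under intersection. By Mayer–Vietoris, their union $\Sigma$ is $p$-acyclic. The reduced homology of $Z$ is concentrated in degree $n$, so the relative cellular chains over $\mathbb F_p$ form an exact sequence
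$$0\to H\to C_n(Z,\Sigma)\to\dots\to C_0(Z,\Sigma)\to0.$$
Each chain module is free over $\mathbb F_p[P]$, since $P$ acts freely outside $\Sigma$. Splitting the sequence from the right proves (6).

Suppose $r<K$. The sum of a countably generated projective module and a free module of countably infinite rank is free (Eilenberg's swindle). We can therefore make $H$ free by attaching countably many free orbits of $n$-cells along constant maps. By the Hurewicz theorem, each element of a basis is represented by a map $S^n\to Z$. Attach a free orbit of $(n+1)$-cells along each of these maps. Their boundary map is an isomorphism onto $H$, so $Z$ becomes $p$-acyclic. This establishes (5).

Suppose $r=K$. Then $Z=Y$, $W=S_K$, and $n\ge2$ because $s\le s_2(K)<K$. The top homology $H_n(Y;\mathbb Z)$ is free abelian, and by (6) its reduction modulo every prime is projective. A module over a finite group with these two properties is projective over the integral group ring, whether or not it is finitely generated (Serre, 1979, Ch. IX, §§4–5). Repeat the preceding paragraph with integer coefficients. The resulting complex is simply connected and acyclic, hence contractible. □

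**Proof of Theorem 2.** We construct three assignments and apply Lemma 1(b) to each.

*The bound $K/(d+1)$.* The $m$-skeleton of the polytope of doubly stochastic matrices is $(m-1)$-connected. By (3), some assignment $D$ takes values in it. The row and column constraints have rank $2K-1$, so a matrix in this skeleton has at most $m+2K-1\le(d+1)K$ nonzero entries. Since $D$ is an average of permutation matrices, the Cauchy–Schwarz inequality gives
$$\varphi(D)\ge\sum_{i,k}D_{ik}^2\ge\frac{K^2}{(d+1)K}=\frac K{d+1}.$$
If $d<K$, then $m$ is less than the dimension $(K-1)^2$ of the polytope. The skeleton then omits the center, which is the only doubly stochastic matrix with all rows equal. Thus $KA>1$.

*The bound $s-2$.* By (3), there is an $S_K$-map from $\Theta$ to the complex $Y$ of Lemma 2. Applying (T1) to $Y$, we obtain an $S_K$-map
$$\Theta\longrightarrow T\quad\text{if }T^{S_\lambda}\text{ is }(|\lambda|-s+1)\text{-connected whenever }|\lambda|\ge s.\tag{7}$$
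Assume $t=s-2\ge1$. Let $T$ consist of the $t$-tuples $(w_1,\dots,w_t)$ of probability vectors on $\{1,\dots,K\}$ with pairwise disjoint supports. A tuple is fixed by $S_\lambda$ exactly when its vectors are constant on blocks. Hence $T^{S_\lambda}$ is the corresponding space on $|\lambda|$ points, and (T5) verifies the condition in (7).

Set $D_{ik}=w_k(i)/\max_h w_k(h)$ for $k\le t$. By disjointness, these entries sum to at most 1 in each row. Put the remaining mass in column $K$. The first $t$ columns attain the value 1 in distinct rows, so $\varphi(D)\ge t$.

*The bound $4/3$.* If $K$ is not a prime power, then $K\ge6$ and $s\ge2$. Let $T$ consist of the real $K\times3$ matrices whose rows are not all equal. For $|\lambda|=r\ge s$, the space $T^{S_\lambda}$ is homotopy equivalent to $S^{3r-4}$. Since $3r-5\ge r-s+1$, (7) applies.

Given a matrix in $T$, subtract from each column its minimum, and divide the whole matrix by its largest entry. Call the result $y$, and set
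$$D_{i,2a-1}=y_{ia}/3,\qquad D_{i,2a}=(1-y_{ia})/3,\qquad a=1,2,3,$$
with all other entries zero. Some column $a$ of $y$ contains both 1 and 0. Matching the names $2a-1$ and $2a$ to those two rows contributes $2/3$. A random matching of the remaining names and rows contributes $2/3$ on average. Hence $\varphi(D)\ge4/3$. The rows of $D$ are not all equal, so also $KA>1$.

We have shown that $KA>1$ if $d<K$ or if $K$ is not a prime power. In the remaining case, Theorem 1 with $q=K$ gives $KA\le1$. This proves (4). □

The closest topological results are those of Avvakumov et al. (2023) and Avvakumov and Kudrya (2021). For $K$ not a prime power, the former map every finite free $S_K$-complex to the nonconstant $K$-tuples of points in the plane. Their theorem could replace our third construction. The latter replace the plane by the line when $K$ is also not twice a prime power. These results separate the components into at least two groups, whereas Lemma 2 separates them into at least $s(K)-2$. A related prime power dichotomy occurs in distributed renaming (Castañeda and Rajsbaum, 2012).

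We now restore the labeled samples. Define
$$E_{\mathcal N}(l)=\lim_{u\to\infty}\ \inf_{\text{rules}}\ \sup_{\mu\in\mathcal N}\bigl(\Pr\{\hat\theta_0\ne\theta_0\}-R^*(\mu)\bigr).$$
Taking $\mathcal N=\Theta$ describes the problem without a convention.

**Theorem 3.** *Let $m=(d-1)(K-1)$.*

(a) *If the integer $j\ge0$ satisfies $(j+1)!>2m$, some convention has*
$$E_{\mathcal N}(l)\le m\,(j/K+\beta)^l\qquad\text{for all }l\ge1.$$

(b) *If $d\ge3$ and $K\ge4$, every convention has $E_{\mathcal N}(l)\ge cK^{-l}$, with $c>0$ independent of $l$.*

(c) *If $\mathcal N=\Theta$, or if $d\ge K!$ and $\mathcal N$ is any convention, then*
$$-\lim_{l\to\infty}\frac1l\log E_{\mathcal N}(l)=-\log\Bigl(1-\frac{2(1-\beta)}K\Bigr).\tag{8}$$

**Proof.** Join two distinct permutations if they agree in at most $j$ positions. Let $L_j$ be the simplicial complex whose simplices are the cliques of this graph. A point of $L_j$ is a probability vector on permutations, and $g\in S_K$ acts by $\pi\mapsto\pi g^{-1}$.

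Let $P_\mu$ be the law of one labeled sample. If $\pi$ has $a$ fixed points, then
$$\int\sqrt{dP_\mu\,dP_{\pi\mu}}\le\frac{a+(K-a)\beta}K.\tag{9}$$
The $l$th power of the right side bounds the probability, under $\mu$, that the labeled likelihood of $\pi\mu$ is at least that of $\mu$.

(a) We may assume $j<K$. We use a criterion from the theory of clique complexes (see Meshulam, 2001; Kahle, 2009): *if any $2k+2$ or fewer vertices of a nonempty finite graph lie in the closed neighborhood of a single vertex, its clique complex is $k$-connected.*

For completeness, argue by induction from $k=-1$. Cover the complex by the closed stars of its vertices, which are contractible. For $2\le t\le k+2$, an intersection of $t$ stars is the clique complex of a nonempty graph satisfying the hypothesis with $2k+2-t$ vertices. This number is at least $2(k-t+1)+2$, so the intersection is $(k-t+1)$-connected. Under this condition, the nerve theorem (Björner, 1995, Theorem 10.6) says that the complex is $k$-connected if the nerve is. The nerve contains the full $(k+1)$-skeleton of a simplex, so the criterion follows.

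A random permutation agrees with a given one in more than $j$ positions with probability at most $1/(j+1)!$. Any $2m$ permutations therefore have a common neighbor, and $L_j$ is $(m-1)$-connected. So is its $m$-skeleton. By (3), there is an $S_K$-map $w$ from $\Theta$ to this skeleton.

From each orbit, put in $\mathcal N$ a point that maximizes the weight $w(\mu)_{\rm id}$ of the identity. Since $w(\pi\mu)_{\rm id}=w(\mu)_\pi$, this weight is at least $1/(m+1)$. Use the following rule.

*Stage 1.* Compute $\hat\mu$ from the unlabeled samples, and list the parameters $\pi\hat\mu$ for which $w(\hat\mu)_\pi>0$.

*Stage 2.* Choose the listed parameter with the largest labeled likelihood, and apply its Bayes rule.

The list does not depend on the order of $\hat\mu$, so in the analysis we order $\hat\mu$ to be closest to $\mu$. By uniform continuity, the list contains $\hat\mu$ with probability tending to 1, uniformly on $\mathcal N$. It has at most $m$ other members, each agreeing with $\hat\mu$ in at most $j$ classes.

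If the labeled samples and $(X_0,\theta_0)$ came from $P_{\hat\mu}$, (9) would bound the excess risk by $m(j/K+\beta)^l$. For fixed $l$, replacing $P_{\hat\mu}$ by $P_\mu$ changes both the risk and the Bayes risk by amounts that vanish uniformly as $u\to\infty$. This proves (a).

(b) Say that two distinct parameters $\mu,\mu'$ in one orbit *compete* if both lie in the closure of $\mathcal N$. For finite $l$ and $u$, the excess risk of a rule is continuous in the parameter. Its supremum is thus unchanged by passing to the closure.

Competing parameters give the same law to the unlabeled samples. Their Bayes rules are almost everywhere unique and differ on an open set, so the two excess risks of any fixed classifier sum to at least some $c_0>0$. Consequently
$$E_{\mathcal N}(l)\ge\frac{c_0}2\int\min\{dP_\mu^{\otimes l},dP_{\mu'}^{\otimes l}\}.\tag{10}$$
If $\mu_k=\mu'_k$ for some $k$, the event that all labels equal $k$ shows that the integral is at least $K^{-l}$. It remains to find such a competing pair.

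Suppose there is none. Give each permutation $\pi$ a weight proportional to
$$\max\{0,\ \varepsilon-\operatorname{dist}(\pi\mu,\mathcal N)\}.$$
At least one weight is positive. By compactness, for small $\varepsilon>0$, no two permutations of positive weight agree in any position. We obtain an $S_K$-map $\Theta\to L_0$, and $\dim L_0\le K-1$.

Choose a prime power $q$ with $K/2+1\le q<K$. Take $q=4$ for $K=5$, and use Bertrand's postulate otherwise. For $1\ne g\in S_q$, the permutations $\pi$ and $\pi g^{-1}$ agree in position $K$, so they lie in no common simplex. Hence $L_0$ is a free $S_q$-complex.

The $q\times(d-1)$ matrices whose rows are not all equal form a $(K-2)$-connected space, because $(q-1)(d-1)\ge K$. By (T1), there is an $S_q$-map from $L_0$ to this space. Composing with $F_q\to\Theta\to L_0$ contradicts (T3).

(c) Listing all $K!$ orders in the rule of part (a), and using (9) with $a\le K-2$, gives
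$$E_{\mathcal N}(l)\le K!\,\bigl(1-2(1-\beta)/K\bigr)^l.$$
For the converse, fix distant means $\mu_3,\dots,\mu_K$, and put $\mu(v)=(v,-v,\mu_3,\dots,\mu_K)$ for $|v|=\Delta/2$. The $K!$ closed sets $\{v:\pi\mu(v)\in\overline{\mathcal N}\}$ cover this sphere.

By the Lusternik–Schnirelmann theorem, any cover of $S^{d-1}$ by at most $d$ closed sets has a member that contains two antipodal points. Thus, if $d\ge K!$, two competing parameters differ by exchanging means at distance $\Delta$. If $\mathcal N=\Theta$, such a pair exists trivially.

By Chernoff's theorem, the exponent of the integral in (10) is the Chernoff information between the two laws. By symmetry, this equals their Bhattacharyya distance, which is the right side of (8). □

## 4. Discussion and conclusions

For two Gaussian classes in dimension at least two, no convention improves the worst-case risk $1/2$ without labels, or the exponent $\Delta^2/8$ with labels. These are the values of Castelli and Cover. They persist even when the order of the components is a known function of the mixture.

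With more classes, a convention has a definite value. For fixed $d$, let $K\to\infty$ and $K\beta\to0$. The prime number theorem supplies primes $q\le K$ with $q/K\to1$, so Theorems 1 and 2 give
$$\frac1{d+1}-o(1)\le A\le\frac1d+o(1).$$
For $d\ge K^2$, they give
$$(1-K\beta)\frac{\max\{s(K)-2,\,1\}}K\le A\le\frac{s(K)}K.$$

For each fixed $t$, only $o(n)$ integers $K\le n$ have $s(K)\le t$. Indeed, each prime in $(\sqrt n,n]$ accounts for at most $(t+1)^2$ of them, and each smaller prime for $O((\log n)^t)$. Hence $s(K)\to\infty$ along a set of density one. Along this set, provided $d\ge K^2$ and $K\beta\to0$,
$$A\sim\frac1K\min_{p\text{ prime}}s_p(K).$$

For fixed $d\ge3$ and $\beta\le1/K$, Theorem 3 applies with $j=O(\log K)$. The best exponent then lies between $\log K-O(\log\log K)$ and $\log K$, compared with about $2/K$ without a convention. Moreover, the convention of Theorem 3(a) has
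$$E_{\mathcal N}(2)=O\bigl((\log K)^2/K\bigr).$$
Two labeled samples thus give nearly the Bayes risk for all $K$ classes, although without labels no convention gives accuracy above $1/d+o(1)$.

All these bounds concern the worst case. At a fixed parameter in the interior of a convention, unlabeled samples alone attain the Bayes risk in the limit. Our conventions come from existence proofs, differ from one bound to another, and are not claimed to be efficiently computable. The gaps between $1/(d+1)$ and $1/d$, and between $s-2$ and $s$, remain open.
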